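# Recall under Adaptive Queries: Tight Space Bounds for Memoryless Search on Quantized Set Databases

Claude

*Autonomous unpublished manuscript*

The recall of a quantized database is usually analysed for queries that do not depend on earlier results. Adaptive queries are known to break MinHash and linear sketches when the query is sketched too. This leaves open whether another quantizer, or an asymmetric estimator that reads the whole query, can do better.

We answer this for *memoryless* search, which keeps no state between queries. Consider $N$ sets of size $n$ from a universe of size $u$, two Jaccard thresholds bounded away from 0 and 1 with gap $\varepsilon$, and $Q$ adaptive queries. If $N$, $u/n$ and $\varepsilon^2n/\log N$ exceed a constant, then every memoryless data structure with constant recall@10 on each query needs

$$\Omega\left(\min\left\{\frac{\sqrt Q+\log N}{\varepsilon^2},\ n\right\}\right)$$

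bits per set. The structure may encode the sets jointly, read the query in full, and use unlimited time and secret randomness.

We also give a query-side rule with which one-bit MinHash needs $O((\sqrt Q+\log N)/\varepsilon^2)$ bits per set. Whenever this quantity is at most $n$, the bounds match up to a constant factor.

Additional Key Words and Phrases: quantization, minhash, asymmetric estimation, adaptive queries, lower bounds

## 1 INTRODUCTION

Similarity search over large collections of sets is commonly run on sketches. MinHash [6] draws $K$ random functions $h_k$ and stores $q_k(Y)=\arg\min_{y\in Y}h_k(y)$ for each set $Y$. Two sets agree on a value with probability $J(X,Y)=|X\cap Y|/|X\cup Y|$, their Jaccard similarity. For additive error, one hashed bit per value is enough [18].

The Minner paper [3] observed that the query need not be sketched. Following the use of asymmetric distances in Product Quantization [16], it compares the full query with the stored values, and improves recall without touching the data. Among its open problems, it asks for the best sketch for sets in general.

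We study this question when queries may depend on earlier results. A user refines a search, or a spammer edits a document until a duplicate detector stops reporting it. The hash functions cannot be redrawn, since the original sets are gone.

Keeping the query unsketched looks especially promising here. The general attacks on sketches [8, 14] search for a part of the input that the sketch ignores, and they assume that the estimator sees the input only through that sketch. An asymmetric estimator sees all of the query. It could look for signs of tampering, or let the query decide which stored bits to trust. Its quantizer need not be linear or mergeable either. We show that for memoryless search these freedoms save at most a constant factor.

### 1.1 Results

All sets and queries are subsets of $[u]$ of size $n$. Fix thresholds $j_2<j_1$ and put $\varepsilon=j_1-j_2$.

**Definition 1 (Memoryless quantized database).** *An encoder maps sets $Y_1,\dots,Y_N$ and a random seed $R$ to a string $D$ of $NB$ bits. A search procedure maps a query $X$, together with $R$, $D$ and fresh coins, to a list of at most $\ell$ indices. It has no other input, such as earlier queries or a counter. Neither the seed nor running time is charged.*

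A query is *clear*, with target $i$, if $J(X,Y_i)\ge j_1$ and $J(X,Y_k)\le j_2$ for all $k\ne i$. A *miss* is a clear query whose target is not listed.

An attacker knows the sets but not $R$ or $D$. It may submit any queries, clear or not, and it sees each list. The *miss probability against $Q$ queries* is the largest probability that the last query is a miss, over all collections of sets and all attackers making at most $Q$ queries. For $\ell=10$ this is one minus the worst-case recall@10.

**Theorem 1 (Lower bound).** *Fix $\omega,\delta\in(0,1/2)$ and $\ell\ge1$. There are $c,C>0$ such that the following holds. Let $\omega\le j_2<j_1\le1-\omega$, $N\ge C$, $u\ge Cn$ and $\varepsilon^2n\ge C\log N$. Every memoryless quantized database with miss probability at most $1-\delta$ against $Q$ queries has*

$$B\ge c\min\left\{\frac{\sqrt Q+\log N}{\varepsilon^2},\ n\right\}.$$

**Theorem 2 (Upper bound).** *For $N\ge2$, there is a memoryless search procedure for $K$ one-bit MinHash values per set, with $\ell=1$, whose miss probability against $Q$ queries is at most*

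$$\frac{300\sqrt Q}{\varepsilon^2K}+32\sqrt{\frac{\log 2N}{\varepsilon^2K}}.$$

*The same bound holds on an unmodified database of $K$ ordinary MinHash values per set.*

The proofs also cover a single set. Here the procedure answers "near" or "far". It errs if it answers "far" when $J(X,Y)\ge j_1$, or "near" when $J(X,Y)\le j_2$.

**Theorem 3 (One set).** *Fix $\omega\in(0,1/2)$. There are $c,C>0$ such that the following holds when $\omega\le j_2<j_1\le1-\omega$, $Q\ge C$, $u\ge Cn$ and $\varepsilon^2n\ge C$. A memoryless sketch that errs with probability at most $1/3$ on each of $Q$ adaptive queries needs $c\min\{\sqrt Q/\varepsilon^2,n\}$ bits. Conversely, $O(\sqrt Q/\varepsilon^2)$ one-bit MinHash values suffice.*

#### 1.1.1 *Queries Needed for a Given Space Budget.*

Under the conditions of theorem 1, if $B$ is below a small constant times $n$, then $O(1+\varepsilon^4B^2)$ queries bring recall@10 below 1% on some database. This holds even for the thresholds $j_1=0.99$ and $j_2=0.01$. The attack uses $O(n)$ arithmetic operations per query. It is the same for every data structure, apart from the choice of target, stopping round and final noise level.

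On sets of equal size, Hamming distance, Euclidean distance and cosine similarity are functions of $J$. The lower bound therefore also applies to memoryless vector quantizers, with any learned codebook counted as part of $D$.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Quantization and Search

For non-adaptive queries, Pagh, Stöckel and Woodruff [19] showed that MinHash is close to optimal among all summaries of set intersection. The $\log N$ term of theorem 1 is also non-adaptive. It follows from a standard strong data processing argument, as in [13].

For adaptive queries, Cherapanamjeri and Nelson [7] estimate distances using space per point close to the dimension. Differential privacy supports $Q$ queries at an overhead of $\sqrt Q$ times logarithmic factors [5, 15], and has been applied to search [10]. Theorem 2 uses the stability and monitor arguments of Bassily et al. [5]. Releasing a winner only when it leads by a margin is also a known idea [23]. Our smooth version of that rule makes $\sqrt Q$ and $\log N$ add.

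### 2.2 Attacks on Other Sketches

Hardt and Woodruff [14] broke real linear sketches with polynomially many queries. Later work treated integer sketches [11] and reduced the number of queries to nearly quadratic [2]. There are also attacks on MinHash [1] and on locality-sensitive hashing [17].

The closest result is due to Cohen, Nelson, Sarlós, Singhal and Stemmer [8]. They break every mergeable or linear cardinality sketch of rank $k$ with $O(1+\varepsilon^2k^2)$ queries. Their estimator may have unlimited memory, but it sees the current input only through the sketch. They note that the generic stateless defence supports $\tilde\Omega(\varepsilon^4k^2)$ queries. Our bounds measure size in bits and exclude memory, but assume nothing about the sketch and reveal the whole query. In that setting, theorem 3 shows that the exponent 4 is correct.

Dinur, Stemmer, Woodruff and Zhou [9] prove a $\sqrt Q$ space bound for adaptive statistical queries. It concerns computationally efficient mechanisms and uses cryptographic assumptions. Ours is unconditional.

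Some restriction on memory is necessary. Gribelyuk et al. [12] robustly estimate the second moment of a turnstile stream of polynomial length in polylogarithmic space. Inserting $Y$, and then subtracting and restoring each query, gives a small similarity sketch that continually rewrites itself.

Like [2, 14], our attack accumulates Gaussian probes according to the answers. Its integration by parts plays the role of a fingerprinting lemma [21]. The new ingredient is an entropy budget for the attacker's current position, which replaces the hidden subspace or hidden sample of earlier attacks.

## 3 THE ATTACK

We first attack an arbitrary procedure that recognizes noisy copies of a Gaussian vector. Section 3.3 turns the vectors into sets.

Logarithms are natural. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $Z\sim\gamma$ denote fresh noise. An *$s$-copy* of $v$ is $e^{-s}v+\sqrt{1-e^{-2s}}\,Z$. Write $P_sg(v)$ for the mean of $g$ at an $s$-copy of $v$. Then $P_sP_{s'}=P_{s+s'}$, and $\partial_sP_s=\mathcal LP_s$ for the Ornstein–Uhlenbeck generator $\mathcal L$. We abbreviate

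$$[v,z]_a=v\cos a+z\sin a.$$

We use the following standard facts. See [4] for (F1) and (F2).

**(F1)** $P_s$ multiplies the Hermite component of degree $k$ by $e^{-ks}$. If $0\le g\le1$ and $s>0$, then $P_sg$ is smooth with bounded derivatives. For $a\in(0,\pi/2)$ with $\cos a=e^{-s}$,

$$E\big[Z\,g([v,Z]_a)\big]=\tan a\ \nabla P_sg(v),\qquad |\nabla P_sg|\le\cot a.$$

For smooth $p,g$ with bounded derivatives, $-\int p\,\mathcal Lg\,d\gamma=\int\langle\nabla p,\nabla g\rangle\,d\gamma$.

**(F2)** If $v$ has bounded density $p$ with respect to $\gamma$, an $s$-copy has density $P_sp$. Put $\mathrm{Ent}(p)=\int p\log p\,d\gamma$ and $\mathcal I(p)=\int|\nabla p|^2/p\,d\gamma$. For $s>0$,

$$\mathrm{Ent}(P_sp)\le\tfrac12\mathcal I(P_sp),\qquad \mathrm{Ent}(P_sp)\le e^{-2s}\mathrm{Ent}(p),\qquad \mathrm{Ent}(p)-\mathrm{Ent}(P_sp)\ge s\,\mathcal I(P_sp).$$

**(F3)** A vector with density $p$ can be coupled with a standard Gaussian at mean squared distance at most $2\,\mathrm{Ent}(p)$ [22].

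**(F4)** For probability measures $\mu,\nu$, we have $E_\mu g\le \mathrm{KL}(\mu\|\nu)+\log E_\nu e^g$. In particular, every event $A$ satisfies

$$\mu(A)\le\frac{\mathrm{KL}(\mu\|\nu)+\log2}{\log(1/\nu(A))}.$$

### 3.1 The Walk

The attacker holds $y\sim\gamma$. The responder holds $M=(R',D)$, where $R'$ is independent of $y$ and $D$ takes finitely many values. On query $x$ it accepts with probability $f(x)=f_M(x)$, using fresh coins.

Fix constants $\tau,\delta\in(0,1)$ and $C_0\ge1$. Let $\varepsilon\in(0,1)$ and

$$4\tau\le s_1\le s_2\le s_1+C_0\varepsilon. \tag{1}$$

Copies of $y$ with noise at most $s_1$ will be near, and those with noise at least $s_2$ will be far. Until section 3.3, implicit constants depend only on $\tau,\delta,C_0$, and $Q$ exceeds a large constant of this kind. Nothing depends on $d$.

Let $S$ denote a fresh exponential variable with mean $w=(C_0+1)\varepsilon/\delta$. Set

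$$s_0=s_1-\tau\varepsilon,\qquad \cos\phi=e^{-\tau},\qquad \theta=\frac{c_0}{\sqrt Q},\qquad h=8\theta^2\cot^2\phi,\qquad h'=-\log\cos\theta.$$

The noise accumulated by round $t$ is $a_t=th+(t-1)h'$. We choose the constant $c_0$ so that $a_{Q+1}\le\tau$. Note that $s_0\ge3\tau$.

**Algorithm 1** (the walk).

1. $y_0\leftarrow y$.
2. For $t=1,\dots,Q$:
   - *Blur.* Let $v_t$ be an $h$-copy of $y_{t-1}$.
   - *Probe.* Draw $Z_t\sim\gamma$ and query an $(s_0-\tau-a_t+S)$-copy of $[v_t,Z_t]_\phi$.
   - *Push.* Let $\sigma_t=-1$ if the probe is accepted, and a uniform sign otherwise. Set $y_t\leftarrow[v_t,\sigma_tZ_t]_\theta$.

For $t\le Q$ and $2\tau\le s\le s_1$, the *test* $(t,s)$ stops after the blur of round $t$ and queries an $(s-a_t)$-copy of $v_t$. It uses $t$ queries in all. If the signs ignored the answers, the test would be an ordinary $s$-copy of $y$.

**Proposition 1.** *Suppose an $(s_2+S)$-copy of $y$ is accepted with probability at most $\alpha$, while every test is accepted with probability at least $\alpha+3\delta$. Then $I(y;M)=\Omega(\sqrt Q/\varepsilon^2)$.*

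The second proposition will show that the tests really are near $y$.

**Proposition 2.** *Let $\mathcal E$ consist of $y$, $M$ and any other variables fixed before the walk. Let $x$ be the last query of test $(t,s)$, and let $x'$ be a fresh $s$-copy of $y$. For every responder, the KL divergence of $(\mathcal E,x)$ from $(\mathcal E,x')$ is $O(\sqrt Q)$.*

### 3.2 Analysis

The pushes lower a smoothed acceptance probability, which cannot fall below zero. Its gradients must therefore be small. A function with small gradients can separate near from far only if $M$ carries much Fisher information about $v_t$. Each blur spends entropy in proportion to that information, and the initial supply of entropy is $I(y;M)$.

Define

$$\bar f=E_S\,P_Sf,\qquad F_t=P_{s_0-\tau-a_t}\bar f,\qquad U_t=P_\tau F_t=P_{s_0-a_t}\bar f.$$

These functions depend on $M$ and take values in $[0,1]$. We have $U_t=P_{h+h'}U_{t+1}$. Since $s_0-\tau-a_t\ge\tau$, (F1) gives $|\nabla F_t|\le\cot\phi$.

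Given the past and $Z_t$, the probe is accepted with probability $F_t([v_t,Z_t]_\phi)$. So, given $M$ and the past up to $v_t$, the vector $\sigma_tZ_t$ has density $1-\psi_t(v_t,\cdot)$ with respect to $\gamma$, where

$$\psi_t(v,z)=\tfrac12\big(F_t([v,z]_\phi)-F_t([v,z]_{-\phi})\big).$$

This function is odd in $z$ and has absolute value at most $1/2$. By (F1),

$$E[Z\,\psi_t(v,Z)]=\tan\phi\ \nabla U_t(v). \tag{2}$$

Given $M$, the density of $y$ is bounded, because $D$ takes finitely many values. A blur preserves such a bound and a push multiplies it by at most $3/2$. Hence $v_t$ has a smooth, positive conditional density $p_t$ with bounded derivatives. Averaging over $M$ as well, put

$$G_t=E|\nabla U_t(v_t)|^2,\qquad I_t=E\,\mathcal I(p_t).$$

**Lemma 1.** *We have $\sum_{t\le Q}G_t=O(\sqrt Q)$, and $EU_t(v_t)\le EP_{s_0}\bar f(y)+O(\theta)$ for every $t\le Q$.*

*Proof.* Fix $M$ and $v_t=v$, and let $V(z)=P_hU_{t+1}([v,z]_\theta)$. The conditional mean of $U_{t+1}(v_{t+1})$ is $E[(1-\psi_t(v,Z))V(Z)]$. Since $P_{h'}P_hU_{t+1}=U_t$,

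$$EV(Z)=U_t(v),\qquad E[ZV(Z)]=\tan\theta\ \nabla U_t(v).$$

To bound the higher Hermite components of $V$, put $r=s_0-a_t\ge2\tau$. Comparing means and variances shows that $V=P_\kappa g$, where

$$g(z)=\bar f\big(e^{-r}v+\sqrt{1-e^{-2r}}\,z\big),\qquad e^{-\kappa}=\frac{e^{-(r-h')}\sin\theta}{\sqrt{1-e^{-2r}}}=O(\theta).$$

So the part of $V$ of degree at least three has $L^2$ norm $O(\theta^3)$. As $\psi_t$ is odd, it is orthogonal to degrees zero and two. Using eq. (2) for degree one, and then averaging,

$$EU_{t+1}(v_{t+1})=EU_t(v_t)-\tan\theta\tan\phi\ G_t+O(\theta^3).$$

Both claims follow by summing, since $EU_1(v_1)=EP_{s_0}\bar f(y)$, $0\le U_t\le1$ and $Q\theta^3=O(\theta)$. □

For $s\ge\tau$, write

$$A_t(s)=EP_{s-a_t}f(v_t),\qquad \bar A_t(s)=E_S\,A_t(s+S).$$

Thus $A_t(s)$ is the acceptance probability of test $(t,s)$, and $\bar A_t(s_0)=EU_t(v_t)$. Let $s_\pm=s_0-\tau-\log\cos(\phi\pm\theta)$. Then $2\tau\le s_-<s_0<s_+\le s_0+O(\theta)$.

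**Lemma 2.**

$$\frac h2\sum_{t\le Q}I_t\ \le\ I(y;M)+\tau+\frac12\sum_{t\le Q}\big(\bar A_t(s_+)-\bar A_t(s_-)\big).$$

*Proof.* For a random vector $v$, let $H(v)$ be the mean over $M$ of the KL divergence of its conditional law from $\gamma$. Then $H(y_0)=I(y;M)$. By (F2),

$$H(v_t)\le H(y_{t-1})-hI_t,\qquad H(v_t)\le I_t/2. \tag{3}$$

Now consider the push. Given $M$, the pair $(v_t,\zeta)$ with $\zeta=\sigma_tZ_t$ has density $p_t(v)(1-\psi_t(v,z))$ with respect to $\gamma\otimes\gamma$. Rotate it to

$$(y_t,\zeta^+)=\big([v_t,\zeta]_\theta,\ [v_t,\zeta]_{\theta+\pi/2}\big).$$

Rotation preserves $\gamma\otimes\gamma$, and hence the divergence from it. For each $y_t$, the function $1-\psi_t(y_t,\cdot)$ is a probability density. The chain rule and (F4) therefore give

$$H(v_t)+E\log\big(1-\psi_t(v_t,\zeta)\big)\ \ge\ H(y_t)+E\log\big(1-\psi_t(y_t,\zeta^+)\big).$$

We rewrite these expectations with a Gaussian $Z$ independent of $(M,v_t)$. Put $\Phi(a)=F_t([v_t,Z]_a)$. The values of $\psi_t$ before and after rotating $(v_t,Z)$ are

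$$\psi=\tfrac12\big(\Phi(\phi)-\Phi(-\phi)\big),\qquad \tilde\psi=\tfrac12\big(\Phi(\theta+\phi)-\Phi(\theta-\phi)\big).$$

Using $x\log(x/x')\le(x-x')+(x-x')^2/x'$, together with $1-\tilde\psi\ge1/2$ and $E\psi=0$, we obtain

$$H(y_t)-H(v_t)\le E\left[(1-\psi)\log\frac{1-\psi}{1-\tilde\psi}\right]\le E\tilde\psi+2E(\tilde\psi-\psi)^2. \tag{4}$$

For $|a|<\pi/2$, the vector $[v_t,Z]_a$ is a $(-\log\cos a)$-copy of $v_t$. Hence

$$E\tilde\psi=\tfrac12\big(\bar A_t(s_+)-\bar A_t(s_-)\big). \tag{5}$$

For the square in eq. (4) we use the rotation argument of Maurey and Pisier [20]. We have

$$\Phi'(a)=\big\langle\nabla F_t([v_t,Z]_a),\ [v_t,Z]_{a+\pi/2}\big\rangle.$$

Under $\gamma\otimes\gamma$ the two rotated vectors are independent. So under that measure $\Phi'(a)$ is conditionally a centred Gaussian of variance at most $\cot^2\phi$, and $\exp(\Phi'(a)^2/(4\cot^2\phi))$ has mean at most $\sqrt2$. Under the true law, (F4) and eq. (3) give

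$$E\Phi'(a)^2\le4\cot^2\phi\,\big(H(v_t)+\log\sqrt2\big)\le2\cot^2\phi\,(I_t+1).$$

Since $\tilde\psi-\psi=\frac12\int_0^\theta(\Phi'(a+\phi)-\Phi'(a-\phi))\,da$, it follows that

$$2E(\tilde\psi-\psi)^2\le4\theta^2\cot^2\phi\,(I_t+1)=\tfrac h2(I_t+1). \tag{6}$$

Equations (3)–(6) yield

$$H(y_t)\le H(y_{t-1})-\tfrac h2I_t+\tfrac h2+\tfrac12\big(\bar A_t(s_+)-\bar A_t(s_-)\big).$$

Sum over $t$, and use $H(y_Q)\ge0$ and $Qh\le\tau$. □

*Proof of proposition 1.* We have $\Pr[S<s_2-s_0]\le(s_2-s_0)/w\le\delta$. Conditioned on the opposite event, $s_0+S$ is distributed as $s_2+S$. Thus $EP_{s_0}\bar f(y)\le\alpha+\delta$. For large $Q$, lemma 1 gives

$$\bar A_t(s_0)\le\alpha+2\delta\qquad\text{for all }t\le Q. \tag{7}$$

We next show that the sum on the right of lemma 2 is at most $O(\varepsilon^{-2})$. If $s_+>s_1$, then $\tau\varepsilon=O(\theta)$. In that case $Q=O(\varepsilon^{-2})$, and each term is at most one.

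Suppose instead that $s_+\le s_1$, and put $\alpha'=\alpha+3\delta$. Then $A_t\ge\alpha'$ on $[s_-,s_+]$. For $s<s'$ in this interval, splitting the exponential average at $s'$ gives

$$\bar A_t(s)-\alpha'\ \ge\ e^{-(s'-s)/w}\big(\bar A_t(s')-\alpha'\big).$$

Taking $(s,s')=(s_0,s_+)$ and using eq. (7) shows that $\bar A_t(s_+)\le\alpha'$. Taking $(s_-,s_+)$ then shows that $\bar A_t(s_-)\ge\bar A_t(s_+)$, so no term is positive.

In both cases, since $h=\Theta(1/Q)$,

$$\sum_{t\le Q}I_t=O\big(Q\,(I(y;M)+\varepsilon^{-2})\big). \tag{8}$$

Finally, integrating by parts in the exponential variable gives

$$-\mathcal LU_t=\frac{P_{s_0-a_t}f-U_t}{w}.$$

Take the mean at $v_t$. By eq. (7), (F1) and Cauchy–Schwarz,

$$\frac\delta w\le\frac{A_t(s_0)-\bar A_t(s_0)}w=E\big\langle\nabla U_t(v_t),\nabla\log p_t(v_t)\big\rangle\le\sqrt{G_tI_t}.$$

Sum over $t$ and apply Cauchy–Schwarz again. With lemma 1 and eq. (8),

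$$\frac{Q^2\delta^2}{w^2}\le\sum_tG_t\sum_tI_t=O\big(Q^{3/2}(I(y;M)+\varepsilon^{-2})\big).$$

As $w=O(\varepsilon)$, we get $I(y;M)+\varepsilon^{-2}=\Omega(\sqrt Q/\varepsilon^2)$. For large $Q$ the term $\varepsilon^{-2}$ is absorbed. □

*Proof of proposition 2.* Given $\mathcal E$ and the past up to $v_k$, the vector $\sigma_kZ_k$ has density at most $3/2$. By (F3) we can couple it with a conditionally standard Gaussian $Z_k'$ so that $\Delta_k=\sigma_kZ_k-Z_k'$ has conditional second moment at most $2\log(3/2)<1$. By eq. (2), the conditional mean of $\Delta_k$ is $-\tan\phi\,\nabla U_k(v_k)$.

Run a second walk from $y$ with the same blur noise, using $Z_k'$ in place of $\sigma_kZ_k$. Its noise vectors are independent standard Gaussians, independent of $\mathcal E$. So its position $v_t'$ is a fresh $a_t$-copy of $y$. Moreover,

$$v_t-v_t'=\sin\theta\sum_{k<t}c_{k,t}\Delta_k$$

for deterministic $c_{k,t}\in[0,1]$. Split each $\Delta_k$ into its conditional mean and a martingale difference. By lemma 1,

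$$E|v_t-v_t'|^2\le2\theta^2Q+2\theta^2Q\tan^2\phi\sum_{k\le Q}G_k=O(\sqrt Q).$$

Let $x$ and $x'$ be $(s-a_t)$-copies of $v_t$ and $v_t'$. Given $\mathcal E$ and both walks, they are Gaussians with equal covariance. Since $s-a_t\ge\tau$, their divergence is at most $\frac12\cot^2\phi\,|v_t-v_t'|^2$. Averaging and discarding the walks proves the claim. □

### 3.3 From Vectors to Sets

Implicit constants now depend on $\omega,\delta,\ell$. Similarity $j_i$ corresponds to overlap $\beta_in$, where $\beta_i=2j_i/(1+j_i)$. We have $\omega\le\beta_2<\beta_1\le1-\omega/2$ and $\beta_1-\beta_2\le2\varepsilon$. Put $\eta=\omega\varepsilon/8$ and $m=\lceil4/\omega\rceil$.

For $n'\le n$ and $x\in\mathbb R^{n'\times m}$, let $\mathrm{set}(x)$ consist of $n-n'$ fixed elements and the $n'$ pairs $(k,\arg\max_lx_{kl})$. It has size $n$ and lies in a universe of size at most $mn$.

Let $b(\rho)$ be the probability that two standard Gaussian vectors in $\mathbb R^m$ with correlation $\rho$ have the same argmax. Expanding the argmax indicators in Hermite polynomials gives $b(\rho)=\sum_kb_k\rho^k$ with all $b_k\ge0$. Here $b_0=1/m$, $b_1>0$ and $b(1)=1$. In particular $b$ is continuous on $[0,1]$ and $b'\ge b_1$.

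If $x,y$ are standard Gaussian with correlation $\rho$, then $|\mathrm{set}(x)\cap\mathrm{set}(y)|/n$ has mean

$$\tilde b(\rho)=1-\frac{n'}n\big(1-b(\rho)\big)\ \ge\ b(\rho).$$

By Hoeffding's inequality, a deviation of $\eta$ in a given direction has probability at most $e^{-2\eta^2n}$.

Given $\rho_2\ge0$ with $b(\rho_2)\le\omega/2$, choose the least $n'$ with $\tilde b(\rho_2)\le\beta_2-\eta$. Then $\omega n/2\le n'\le n$ and $\tilde b(\rho_2)\ge\beta_2-\eta-1/n$. Define $\rho_1$ by $\tilde b(\rho_1)=\beta_1+\eta$. Since $\tilde b'\ge\omega b_1/2$,

$$0<\rho_1-\rho_2=O(\varepsilon),\qquad b(\rho_1)\le1-\omega/4. \tag{9}$$

The hard database is $Y_i=\mathrm{set}(y^i)$ for independent standard Gaussians $y^1,\dots,y^N$. Suppose a standard Gaussian $x$ has correlation at least $\rho_1$ with $y^i$, and correlation in $[0,\rho_2]$ with every other $y^k$. Then

$$\Pr[\mathrm{set}(x)\text{ is not clear with target }i]\le Ne^{-2\eta^2n}\le e^{-\eta^2n}. \tag{10}$$

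*Proof of theorem 1.* We prove the two terms separately.

*The term $\log N$.* Take $\rho_2=0$, so $\rho_1=O(\varepsilon)$. Pick $i$ uniformly and query $\mathrm{set}(x)$, where $x$ is a copy of $y^i$ with correlation $\rho_1$. By the hypothesis and eq. (10), $i$ is listed with probability at least $\delta/2$.

If $x$ were independent of everything, $i$ would be listed with probability at most $\ell/N$. By (F2) and the independence of the $y^k$, the divergence between these two laws of $(i,R,D,x)$ is at most

$$\frac{\rho_1^2}N\sum_kI(y^k;D\mid R)\le\rho_1^2B.$$

Now (F4) gives $\rho_1^2B+\log2\ge(\delta/2)\log(N/\ell)$. Thus $B=\Omega(\varepsilon^{-2}\log N)$. This also proves the theorem when $Q$ is below any fixed constant.

*The term $\sqrt Q$.* Nothing forbids the procedure from listing a far set. We force it to reject by adding decoys.

Put $\delta'=\delta/5$ and $g=\lceil\ell/\delta'\rceil$. Choose a constant $\rho_2>0$ so small that $b(\rho_2)\le\omega/2$ and $b(\bar\rho)>1-\omega/4$, where $\bar\rho=\sqrt{1-g\rho_2^2}$. Define $s_1,s_2$ by $\bar\rho e^{-s_1}=\rho_1$ and $\bar\rho e^{-s_2}=\rho_2$. By eq. (9), condition (1) holds for suitable constants $\tau,C_0$. We use the walk with $\delta'$ in place of $\delta$, and with

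$$Q'=\min\{Q,\lfloor(c'\varepsilon^2n)^2\rfloor\}$$

rounds, for a small constant $c'$. We may assume that $Q'$ exceeds the constant required in section 3.1.

Form $\lfloor N/g\rfloor$ disjoint groups of $g$ indices. By independence, some group $\Gamma$ has $I((y^k)_{k\in\Gamma};D\mid R)\le2gB$. For $i\in\Gamma$, let $y=y^i$, and let $M$ consist of $R$, $D$ and the other vectors of the group. Then

$$I(y;M)\le2gB. \tag{11}$$

Define a responder as follows. On input $x$, draw $r_k=\rho_2e^{-S_k}$ for $k\in\Gamma\setminus\{i\}$, where the $S_k$ are independent copies of $S$. Submit

$$\mathrm{set}\Big(\bar\rho\,x+\sum_kr_ky^k+\big(g\rho_2^2-\textstyle\sum_kr_k^2\big)^{1/2}Z\Big)$$

to the database, and accept if $i$ is listed. Because search is memoryless, the acceptance probability depends only on $x$ and $M$.

Suppose $x$ is an $(s_2+S)$-copy of $y^i$. The submitted vector is then $\sum_{k\in\Gamma}\rho_2e^{-S_k}y^k$ plus Gaussian noise that brings its variance to one. Its joint law with the database is the same for every $i\in\Gamma$. A list has at most $\ell$ entries, so some $i\in\Gamma$ is listed with probability at most $\ell/g\le\delta'$. Fix this $i$. The first hypothesis of proposition 1 holds with $\alpha=\delta'$.

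If $x$ is a fresh $s$-copy of $y^i$ with $s\le s_1$, then eq. (10) applies to the submitted set, conditionally on the $r_k$. By proposition 2 and (F4), a test therefore fails to be clear with target $i$ with probability at most

$$\frac{O(\sqrt{Q'})}{\eta^2n}\le\delta',$$

once $c'$ is small. The miss probability is at most $1-5\delta'$, so every test is accepted with probability at least $4\delta'=\alpha+3\delta'$.

Proposition 1 and eq. (11) give

$$B=\Omega(\sqrt{Q'}/\varepsilon^2)=\Omega(\min\{\sqrt Q/\varepsilon^2,n\}).$$

Together with the first term, this proves the theorem. □

*Proof of the lower bound in theorem 3.* Repeat the second part with $N=g=1$, and accept when the answer is "near". A copy of $y$ with noise at least $s_2$ gives a far set except with probability $e^{-2\eta^2n}$. So it is accepted with probability at most $0.35$. For small $c'$, each test gives a near set except with probability $0.01$. So it is accepted with probability at least $0.65$. Apply proposition 1 with $\alpha=0.35$ and $\delta=0.1$. □

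## 4 THE MARGIN ESTIMATOR

Only the query side of MinHash has to change for the upper bound. For one-bit MinHash, let $g_k:[u]\to\{\pm1\}$ be independent random functions. Store $g_k(q_k(Y_i))$ and put

$$\chi_{k,i}(X)=g_k(q_k(X))\,g_k(q_k(Y_i)).$$

For ordinary MinHash, let $\chi_{k,i}(X)$ indicate that $q_k(X)=q_k(Y_i)$. In both cases $\chi_{k,i}(X)\in[-1,1]$, its mean for fixed $X$ is $J(X,Y_i)$, and it depends only on the $k$th seed.

**Definition 2 (Margin Estimator).** *Compute the scores $T_i=\frac1K\sum_k\chi_{k,i}(X)$ and the angles*

$$\alpha_i=\frac\pi2\min\left\{1,\ \frac2\varepsilon\Big(T_i-\max_{i'\ne i}T_{i'}\Big)_+\right\}.$$

*At most one angle is positive. Return $i$ with probability $\sin^2\alpha_i$, and otherwise return the empty list.*

This is the usual $O(NK)$ scan followed by one coin toss.

*Proof of theorem 2.* Replace one of the $K$ seeds, and the stored values that depend on it. For a fixed query, each score changes by at most $2/K$. Each angle therefore changes by at most $\xi=4\pi/(\varepsilon K)$. We may assume $\xi\le1$, since the bound is trivial otherwise.

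Consider the affinity $\sum_o\sqrt{p(o)p'(o)}$ of the two answer distributions. Let $\alpha,\alpha'$ be the largest angles in the two cases. If they belong to the same index, the affinity is $\cos(\alpha-\alpha')$. Otherwise both are at most $\xi$, and the affinity is $\cos\alpha\cos\alpha'$. Either way it is at least $1-\xi^2$.

By induction over the queries, the two transcripts have affinity at least $(1-\xi^2)^Q$. Their total variation distance is thus at most $\sqrt{2Q}\,\xi$.

Let $X$ be the last query and put $e_i=T_i-J(X,Y_i)$. For the analysis only, draw $(i,\sigma)\in[N]\times\{\pm1\}$ with probability proportional to $e^{\lambda\sigma e_i}$. This distribution has entropy at most $\log2N$, so

$$E[\sigma e_i]\ge E\max_{i'}|e_{i'}|-\frac{\log 2N}\lambda. \tag{12}$$

For fixed $X$, replacing one seed multiplies each of these probabilities by at least $e^{-4\lambda/K}$. Altogether, the law of $(X,i,\sigma)$ changes by at most

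$$\nu=\sqrt{2Q}\,\xi+4\lambda/K$$

in total variation.

Now evaluate $\sigma(\chi_{k,i}(X)-J(X,Y_i))\in[-2,2]$ using the original $k$th seed. If $(X,i,\sigma)$ is generated with an independent replacement of that seed, the mean is zero. So in the real run the mean is at most $4\nu$. Averaging over $k$ gives $E[\sigma e_i]\le4\nu$. With $\lambda=\frac14\sqrt{K\log2N}$, eq. (12) becomes

$$E\max_i|e_i|\le\frac{16\pi\sqrt{2Q}}{\varepsilon K}+8\sqrt{\frac{\log2N}K}.$$

If the query is clear and all $|e_i|\le\varepsilon/4$, the target leads by at least $\varepsilon/2$ and is returned with certainty. Markov's inequality finishes the proof, as $64\pi\sqrt2<300$. □

*Proof of the upper bound in theorem 3.* Let the one real score compete against the fixed score $j_2+\varepsilon/4$, and answer "near" if the real set is returned. The answer is correct whenever $|e_1|\le\varepsilon/4$. The preceding proof bounds the probability of the opposite event, with $N=1$. □

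## 5 CONCLUSION

For non-adaptive queries, asymmetric estimation extracts more from each MinHash value. One might have hoped that it would also remove the quadratic limit on adaptive queries. For memoryless search it does not, and neither does any other choice of quantizer. Under the conditions of theorem 1, and until the sketches have size proportional to the sets, the cost is $\Theta((\sqrt Q+\log N)/\varepsilon^2)$ bits per set. One-bit MinHash attains it.

## 6 OPEN PROBLEMS

1. What is the trade-off when the search procedure has writable memory much smaller than one bit per set?
2. When $\sqrt Q/\varepsilon^2$ exceeds $n$ and $u\gg n$, how does the space grow from $n$ towards the $n\log(u/n)$ bits of exact storage?
3. Our guarantees concern each query separately, with constant failure probability. What is the exact cost of making all $Q$ answers correct at once?
4. How do the bounds change for thresholds tending to 0 or 1, or for queries much larger than the stored sets?
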